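# The Computational Cost of Semiparametric Learning from Open-Set Label Shift Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one novel class can be learned efficiently under the density ratio model for open-set label shift with $K$ known classes. We consider correctly specified instances in which the dimension, the features, the parameters and a constant of stable identifiability are bounded by $L$. For every baseline distribution, a grid of convex programs learns the model to fixed accuracy from $L^{O(1)}$ observations in time $L^{O(K)}$. Our main result is that this exponent has the right order. Under the randomized exponential time hypothesis, for all large $K\equiv1\pmod 3$, it takes time $L^{\Omega(K)}$ even to decide whether at most 1% or at least 99% of the test population is novel. When $K$ varies, this decision is NP-hard under randomized reductions. The hard instances have discrete features. We also give a quasi-polynomial algorithm for all $K$, assuming that the baseline contains uniform noise of size at least $1/L$, the classes overlap, no class is too rare, and the novel tilt is separated from the span of the known tilts.

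## 1 Introduction

### 1.1 Open-Set Label Shift and Its Computation

In open-set label shift (OSLS), labeled samples are available from class densities $f_0,\dots,f_{K-1}$. An unlabeled sample comes from
$$P_{\rm te}=\sum_{k=0}^K\pi_kf_k ,$$
where the novel class $K$ has no labeled examples. Liu et al. (2025) link the classes by the density ratio model (DRM)
$$f_k(x)=f_0(x)\exp\{\alpha_k+\beta_k^\top\phi(x)\},\qquad k=1,\dots,K,\tag{1}$$
with a given feature map $\phi$ into $\mathbb R^q$ and an unspecified baseline $f_0$. They derive the asymptotic distribution of the maximum empirical likelihood estimator. To compute it, they recommend running an EM algorithm from several initial values.

One motivation for their approach is that earlier estimators, such as that of Blanchard et al. (2010), are computationally infeasible. This raises a question: *does the DRM make OSLS computationally feasible?* There is reason to hope so, because only one component is unknown. Given the tilts, fitting the proportions is a convex problem. Given the proportions, the tilts can be learned by convex optimization as well.

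### 1.2 Challenges and Related Work

Three lines of work bear on the question.

The first takes the proportions as known. It includes the unbiased risks of du Plessis et al. (2015) and Xu et al. (2017), and the algorithm of Song and Raskutti (2020). For $K=1$, an unknown proportion amounts to an unknown monotone link, a setting studied by Kakade et al. (2011).

The second estimates proportions and density ratios jointly. Besides Liu et al. (2025), it includes the additive model of Sang et al. (2026) and the block additive model of Li et al. (2026), both for $K=1$. Their statistical theory concerns a global maximizer, while computation uses EM-type iterations.

The third proves lower bounds for Gaussian mixtures. Tosh and Dasgupta (2018) show that maximum likelihood is NP-hard on arbitrary data sets. Diakonikolas et al. (2017) and Bruna et al. (2021) treat correctly specified mixtures with many unknown components. We know of no lower bound for a correctly specified, stably identified DRM in which all components but one are known.

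### 1.3 Our Contributions and Overview

Let $L$ be the size parameter in Assumptions 1–4 below.

1. Under boundedness and stable identifiability, we learn all parameters to accuracy $\epsilon$ from polynomially many observations in time $(L/\epsilon)^{O(K)}$. This is a simple extension of the first line of work.
2. Under the randomized exponential time hypothesis, we prove a lower bound $L^{\Omega(K)}$ for large $K\equiv1\pmod3$. For unrestricted $K$ we prove NP-hardness under randomized reductions. Both results hold even when the observed distributions are known exactly, and both extend to classification.
3. Without any complexity hypothesis, we construct for $K=4,7,\dots$ stably identified instances whose population likelihood has $L^{\Omega(K)}$ grossly wrong local maximizers.
4. If the baseline contains uniform noise of size at least $1/L$, and Assumptions 1, 3 and 4 hold, we estimate $\pi_K$ to fixed accuracy in time $L^{O(\log L)}$, whatever the value of $K$.

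Section 2 formulates the problem. Section 3 treats estimation, Section 4 treats classification, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Stable Identifiability under Density Ratio Model

A computational lower bound is informative only when the data determine the answer, and this needs some care. Lemma 1 of Liu et al. (2025) asserts identifiability when the tilts are distinct, $\pi_K>0$, and the second moment matrix of $z=(1,\phi^\top)^\top$ is positive definite. These conditions do not suffice for discrete features.

For example, take $K=1$, $\phi(x)=x$, $f_0=\mathrm{Bernoulli}(1/4)$ and $P_{\rm te}=\mathrm{Bernoulli}(1/2)$. One solution is $\pi_1=1/2$ with $f_1=\mathrm{Bernoulli}(3/4)$. Another is $\pi_1=2/3$ with $f_1=\mathrm{Bernoulli}(5/8)$. The lemma does hold when the support of $\phi(X)$ has an interior point, because distinct exponentials are linearly independent there. We shall assume identifiability directly, in quantitative form.

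Let the learner draw equally many observations from $f_0,\dots,f_{K-1}$ and $P_{\rm te}$. Let $S\in\{0,\dots,K\}$ record the sample of origin, with $S=K$ for the test sample. Write $\bar E$ for expectation under the pooled density
$$\bar f=\frac{f_0+\dots+f_{K-1}+P_{\rm te}}{K+1}.$$

Our parameter is $\theta=(\boldsymbol\pi,\omega)$. Here $\boldsymbol\pi$ is a probability vector, $\omega=(\omega_0,\dots,\omega_{K-1})\in\mathbb R^{K(q+1)}$, and $\omega_K=0$. Put
$$\sigma_k=\frac{e^{\omega_k^\top z}}{\sum_{l=0}^Ke^{\omega_l^\top z}},\qquad Q_k=\frac{\sigma_k}{1+\pi_k}\quad(k<K),\qquad Q_K=\sigma_K+\sum_{k<K}\pi_kQ_k .\tag{2}$$
A superscript $o$ denotes a true value. Under (1) with $\pi_K^o>0$, define $\omega^o$ by
$$\omega_k^{o\top}z=\log\frac{(1+\pi_k^o)f_k}{\pi_K^of_K},\qquad k<K.$$
Then $Q_k^o(x)=P(S=k\mid x)$. This is the usual prospective form of a retrospective model (Prentice and Pyke, 1979). Define the discrepancy and the population log-likelihood by
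$$d(\theta)^2=\bar E\sum_{k<K}(Q_k-Q_k^o)^2,\qquad \bar\ell(\theta)=\bar E\sum_{k\le K}Q_k^o\log Q_k .$$

Fix an integer $L\ge2$, known to the learner. Unmarked norms are Euclidean, and $C,c$ denote positive absolute constants.

**Assumption 1.** Model (1) holds with $\pi_K^o>0$, and $K$, $q$, $\|z\|$ and $\|\omega^o\|$ are at most $L$.

**Assumption 2.** For every $\theta$, $\ \min\{1,\|\theta-\theta^o\|\}\le L\,d(\theta)$.

**Assumption 3.** For all $k,l\le K$, $\ \pi_k^o\ge1/L$ and $f_k\le Lf_l$.

**Assumption 4.** The distance from $\beta_K^o$ to the linear span of $\beta_1^o,\dots,\beta_{K-1}^o$ is at least $1/L$.

Assumption 2 is what we mean by stable identifiability. It excludes both distant solutions and nearly singular information. The upper bound in Section 3.1 needs only Assumptions 1 and 2, whereas the hard instances satisfy all four.

An algorithm is a randomized Turing machine. It may request observations and read their features to any precision, at unit cost per digit.

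## 3 Computing the Class Proportions

### 3.1 A Grid of Convex Programs

For $N$ pooled observations, define
$$\hat G(\omega;\boldsymbol\pi)=\frac1N\sum_{i=1}^N\Big\{\log\sum_{l\le K}e^{\omega_l^\top z_i}-\sum_{k<K}(1+\pi_k)I(S_i=k)\,\omega_k^\top z_i\Big\},$$
$$\hat B(\theta)=\frac1N\sum_{i=1}^N\sum_{k<K}\{I(S_i=k)-Q_k(x_i;\theta)\}^2 .$$
The function $\hat G$ is convex in $\omega$. It is a multiclass form of the unbiased logistic risk of du Plessis et al. (2015).

**Algorithm 1.** Choose $\eta>0$ such that $1/\eta$ is an integer.

1. For every probability vector $\boldsymbol\pi$ with entries in $\eta\mathbb Z$, minimize $\hat G(\cdot;\boldsymbol\pi)$ over $\|\omega\|\le L$ to accuracy $\eta$.
2. Among the resulting pairs, return the pair $\hat\theta$ with the smallest $\hat B$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon<1$. There are choices of $N$ and $1/\eta$, both at most $(L/\epsilon)^C$, for which Algorithm 1 runs in time $(L/\epsilon)^{CK}$ and satisfies $\|\hat\theta-\theta^o\|\le\epsilon$ with probability at least $0.9$.*

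The sample size is therefore polynomial for all $K$, and the time is polynomial for each fixed $K$.

### 3.2 A Matching Lower Bound

Let $\mathcal H(K,L)$ consist of the instances that satisfy Assumptions 1–4, have at most $L$ covariate values, and have $\max(\pi_0^o,\pi_K^o)\ge0.99$. The *novelty problem* is to decide, with probability at least $2/3$, whether $\pi_K^o\ge0.99$ or $\pi_K^o\le0.01$. We also give the algorithm the complete tables of $\phi$, $f_0,\dots,f_{K-1}$ and $P_{\rm te}$.

The randomized exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{cn})$.

**Theorem 2.**

*(i) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm solves the novelty problem on all the classes $\mathcal H(K,L)$ in time polynomial in $L$.*

*(ii) Under the randomized ETH, there are constants $c>0$ and $K_0$ with the following property. For every fixed $K\ge K_0$ with $K\equiv1\pmod3$, no algorithm solves the novelty problem on $\mathcal H(K,L)$ in time $O(L^{cK})$.*

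By Theorem 1, polynomially many observations suffice on these instances, so the obstacle is purely computational. Theorem 2 applies in particular to the EM algorithm with any rule for choosing initial values, provided the cost of that rule is counted.

The proof uses two descriptions of the novel component. It is the test density minus a linear combination of known densities, and its logarithm lies in a known affine space. On a discretized circle, three known classes span the sinusoids. A Chebyshev product identity then shows that the logarithmic constraint quantizes the phase of the sinusoid. In this way three known classes store about $\log L$ bits, up to a constant factor, with polynomial stability.

Passing between linear and logarithmic constraints is in the spirit of Gale duality (Bihan and Sottile, 2008). Splitting Boolean variables into a few large groups follows Pătraşcu and Williams (2010). The same construction gives an unconditional statement.

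**Proposition 1.** *For each $K\in\{4,7,10,\dots\}$ and infinitely many $L$, there is an instance in $\mathcal H(K,L)$ with $\pi_K^o\le0.01$ for which $\bar\ell$ has at least $L^{cK}$ interior local maximizers with $\pi_K\ge0.98$.*

### 3.3 Noisy Features

We next show that a little continuous variation in the baseline removes the exponential dependence on $K$, in the spirit of smoothed analysis (Spielman and Teng, 2004).

**Theorem 3.** *Suppose Assumptions 1, 3 and 4 hold. Suppose also that, under $f_0$, $\phi(X)=W+sU$, where $s\ge1/L$, $U$ is uniform on $[-1,1]^q$, and $W$ is independent of $U$ with an unknown distribution. For $0<\epsilon<1$, there is an algorithm with sample size and running time $(L/\epsilon)^{C\log(L/\epsilon)}$ that estimates $\pi_K^o$ and $\beta_1^o,\dots,\beta_K^o$ to within $\epsilon$, with probability at least $0.9$.*

The hard instances satisfy every hypothesis of Theorem 3 except the one on noise. The noise must be part of the baseline: adding it to the observations afterwards does not in general preserve (1).

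## 4 Classification with an Approximately Optimal Classifier

One might hope to classify well without estimating the proportions. The next result shows that the same bounds apply. Put $s_k=\pi_kQ_k$ for $k<K$ and $s_K=\sigma_K$, and let $\hat{\mathcal C}(x)=\arg\max_ks_k(x;\hat\theta)$.

**Theorem 4.**

*(i) Under the conditions of Theorem 1, with probability at least $0.9$, the test error of $\hat{\mathcal C}$ exceeds the Bayes error by at most $CL^2\epsilon$.*

*(ii) On $\mathcal H(K,L)$ the Bayes error is at most $0.01$. Nevertheless, under their respective hypotheses, both lower bounds of Theorem 2 hold for the task of producing, with probability $0.9$, a classifier with test error at most $0.45$. The running time here includes the time to evaluate the classifier.*

## 5 Discussion

Under the DRM, the worst-case cost of learning one novel class is governed by the number of *known* classes. Under the randomized ETH, a grid search over their proportions is optimal up to a constant factor in the exponent.

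The lower bounds use specially designed discrete features. They do not conflict with the good performance of EM in the simulations of Liu et al. (2025). We have not determined the constant in the exponent, and we do not know whether the time in Theorem 3 can be made polynomial.

## Appendix: Proofs

### A.1 Proof of Theorem 1

On $\|\omega\|\le L$, the summands of $\hat G$ and $\hat B$ are bounded by $L^C$ and are $L^C$-Lipschitz in $\theta$. The dimension of $\theta$ is at most $L^C$. Take $N=(L/\eta)^C$ and apply Hoeffding's inequality on a net. With probability at least $0.9$, both criteria are then uniformly within $\eta$ of their expectations $G$ and $B$.

Since $(1+\pi_k^o)Q_k^o=\sigma_k^o$, we have
$$G(\omega;\boldsymbol\pi^o)-G(\omega^o;\boldsymbol\pi^o)=\bar E\,\mathrm{KL}(\sigma^o\|\sigma),\qquad B(\theta)-B(\theta^o)=d(\theta)^2 .$$
Take a grid point whose first $K$ entries are within $\eta$ of the truth. Replacing $\boldsymbol\pi^o$ by this point changes $G$ by at most $L^2\eta$. Its fitted $\omega$ therefore satisfies $\bar E\,\mathrm{KL}(\sigma^o\|\sigma)\le CL^2\eta$. By Pinsker's inequality, this pair has $d^2\le CL^2\eta$.

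Step 2 of the algorithm adds at most $2\eta$ to this bound. With $\eta$ a small multiple of $\epsilon^2/L^4$, Assumption 2 gives $\|\hat\theta-\theta^o\|\le\epsilon$. There are at most $(1+1/\eta)^K$ convex programs, and projected gradient descent solves each in time $(L/\eta)^C$. ∎

### A.2 The Circle Construction

Fix a system $A\xi=r$ in unknowns $\xi\in\{0,1\}^n$. It has $m\le n$ equations, and all entries of $A$ and $r$ are integers in $[-3,3]$. Let $t$ divide $n$, and put
$$D=2^{n/t}+3,\qquad M=nD,\qquad K=3t+1 .$$
A number is *moderate* if it lies in $[M^{-C},M^C]$. We write $O^*(\delta)$ for a quantity bounded by $M^C\delta$. We call $\delta$ *small* if $\delta\le M^{-C'}$ for a sufficiently large absolute constant $C'$.

A *block* consists of the $4D$ angles $\vartheta\in\frac{\pi}{2D}\mathbb Z$ modulo $2\pi$, together with one further point $*$. The angles form four regular polygons
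$$P_\iota=\Big\{\frac{\pi\iota}{2D}+\frac{2\pi i}D:0\le i<D\Big\},\qquad \iota=0,1,2,3 .$$
With $\Gamma=\cosh(1/D)$ and $\tau=1/(10D)$, define for $0\le j<D$
$$h_j(\vartheta)=\Gamma-\cos(\vartheta-2\pi j/D),\qquad h_j(*)=\Gamma+\tau I(j\ge3).$$
All these values are moderate. We record three facts.

*Linear span.* The span $\mathcal U$ of $h_0,h_1,h_2$ consists of the functions that equal $a-b\cos(\vartheta-\psi)$ on the circle and $a$ at $*$. The coordinates of $u\in\mathcal U$ in this basis are $O^*(\|u\|_\infty)$, because three consecutive $D$th roots of unity span a triangle of area at least $D^{-3}$.

*Products.* Let $T_D$ be the Chebyshev polynomial of degree $D$. Comparing roots in $a$ gives, for $b>0$,
$$\prod_{\vartheta\in P_\iota}\{a-b\cos(\vartheta-\psi)\}=2(b/2)^D\{T_D(a/b)-\cos(\pi\iota/2-D\psi)\}.\tag{3}$$
In particular, with $T=T_D(\Gamma)=\cosh1$,
$$\prod_{P_\iota}h_j=2^{1-D}\{T-\cos(\pi\iota/2)\}\qquad\text{for every }j.$$

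*Logarithms.* For every real $\alpha$ and every $x\in\mathbb R^D$ with $\sum_jx_j=0$,
$$\|x\|\le e\,\Big\|\alpha+\sum_jx_j\log h_j\Big\|_{\ell^2(P_0)}.\tag{4}$$
To see this, expand
$$\log(\Gamma-\cos\vartheta)=\text{constant}-\sum_{l\ne0}\frac{e^{-|l|/D}}{|l|}e^{\mathrm il\vartheta}.$$
The matrix $(\log h_j(\vartheta))_{\vartheta\in P_0,\,j}$ is circulant. Its eigenvalue at a nonzero frequency $p$ is $-D\sum_{l\equiv p\ (\mathrm{mod}\ D)}e^{-|l|/D}/|l|$, which is at most $-1/e$. This proves (4).

**Lemma 1.** *On one block, let $g=\exp(\alpha+\sum_jx_j\log h_j)$ with $\sum_jx_j=1$. Let $\tilde g\in\tau1_{\{*\}}+\mathcal U$ satisfy $\|\tilde g\|_\infty\le M^C$ and $\|g-\tilde g\|_\infty\le\delta$, where $\delta$ is small. Then $\alpha=O^*(\delta)$, and $x$ is within $O^*(\delta)$ of the $j$th unit vector for some $j\ge3$.*

*Proof.* Write $\tilde g=a-b\cos(\vartheta-\psi)$ on the circle, with $b\ge0$. Then $\tilde g(*)=a+\tau$. Also $a\ge-\delta$, since $a$ is the mean of $\tilde g$ over the circle. Because $\sum_jx_j=1$,
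$$\prod_{P_\iota}g\ \text{ is proportional to }\ T-\cos(\pi\iota/2),\qquad\iota=0,1,2,3.\tag{5}$$
Any two of these products are thus within a factor $(T+1)/(T-1)<5$ of each other.

*Step 1: $a+b\ge\tau/4$.* Let $F=\log g$, and let $\bar F$ and $F_{\max}$ be its mean and maximum over $P_0$. Let $\mathbf 1$ be the vector of ones. The function $\sum_j\log h_j$ is constant on $P_0$, so (4) gives
$$\|x-\mathbf 1/D\|\le e\|F-\bar F\|_{\ell^1(P_0)}\le2eD(F_{\max}-\bar F).$$
The mean of each $\log h_j$ over $P_0$ exceeds $-\log2$, so $\alpha\le\bar F+\log2$. Hence
$$\begin{aligned}F(*)&=\alpha+\log(\Gamma+\tau)-(x_0+x_1+x_2)\log(1+\tau/\Gamma)\\&\le\bar F+\log3+2\sqrt3\,eD\tau\,(F_{\max}-\bar F)\ \le\ \log3+F_{\max}.\end{aligned}$$
It follows that $a+\tau-\delta\le3(a+b+\delta)$, which proves the claim.

*Step 2: $\tilde g$ is moderate on the circle.* Put $s=a+b$. If $b\le s/3$, then $\tilde g\ge s/3$ and we are done.

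Otherwise, let $\vartheta_1$ be a circle point nearest to $\psi$. It minimizes $\tilde g$ on the circle, and $\tilde g(\vartheta_1)\ge-\delta$. Let $P$ be the polygon containing $\vartheta_1$, and let $P'=P+\pi/D$. The point $\vartheta_1$ is within $\pi/(4D)$ of $\psi$, and every other point of $P\cup P'$ is at distance at least $3\pi/(4D)$. At those other points, therefore, $\tilde g\ge cs/D^2$ and $g/\tilde g=1+O^*(\delta)$.

Order each polygon by distance from $\psi$. The two polygons interlace, so the $i$th point of $P$ is no farther from $\psi$ than the $(i+1)$st point of $P'$. Compare these pairs of factors for $2\le i\le D-1$. By (5),
$$\frac15\le\frac{\prod_Pg}{\prod_{P'}g}\le\frac{2\,g(\vartheta_1)\,s}{(cs/D^2)^2}.$$
Thus $g(\vartheta_1)\ge cs/D^4$, which proves the claim.

*Step 3: the phase is quantized.* By Step 2, relation (5) holds for $\tilde g$ with relative error $O^*(\delta)$. In particular $b>0$. By (3), there is $\lambda>0$ with
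$$T_D(a/b)-\cos(\pi\iota/2-D\psi)=\lambda\{T-\cos(\pi\iota/2)+O^*(\delta)\},\qquad\iota=0,1,2,3 .$$
Subtracting the equations for opposite values of $\iota$ gives
$$\cos D\psi=\lambda\{1+O^*(\delta)\},\qquad\sin D\psi=\lambda O^*(\delta).$$
Hence $\lambda=1+O^*(\delta)$, and $\psi=2\pi j/D+O^*(\delta)$ modulo $2\pi$ for some $j$.

Averaging the four equations gives $T_D(a/b)=T+O^*(\delta)>1$. Step 2 gives $a>0$, so $a/b>1$. Since $T_D'\ge1$ on $[1,\infty)$, we obtain $a/b=\Gamma+O^*(\delta)$.

*Step 4: the scale is fixed.* We now have $\log g=\log(bh_j)+O^*(\delta)$ on the circle. By (4), $x$ is within $O^*(\delta)$ of the $j$th unit vector, and then $\alpha=\log b+O^*(\delta)$. Comparing $g$ with $\tilde g$ at $*$ yields
$$b\tau I(j\ge3)=\tau+O^*(\delta).$$
So $j\ge3$ and $b=1+O^*(\delta)$. ∎

### A.3 Encoding a Boolean System

We use four constants $R$, $H$, $1/\zeta$ and $1/\kappa$. Each is a sufficiently large absolute power of $M$, and they are chosen in this order.

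**Sample space.** Take $t$ blocks $B_1,\dots,B_t$ and a further set $B_0=\{o,o'\}\cup E$, where $E$ has one point for each equation. Let the measure $\mu$ give weight $\kappa$ to each point of $E$ and weight 1 to every other point. Densities are taken with respect to $\mu$, and $|u|=\int u\,d\mu$. Until $\kappa$ is fixed, all estimates hold uniformly in $0<\kappa\le1$.

**Features.** Split the Boolean variables into $t$ consecutive groups of equal size, and let $A_\nu$ hold the columns of group $\nu$. List the assignments of a group as $\xi^3,\dots,\xi^{D-1}$. For a binary vector $\xi$, put $J(\xi)=H$ if its first entry is 1, and $J(\xi)=1$ otherwise.

The features are the indicators of $B_1,\dots,B_t$ and functions $\phi_{\nu j}$ for $1\le\nu\le t$ and $1\le j<D$. On $B_\nu$, set $\phi_{\nu j}=\log(h_j/h_0)$. Elsewhere set $\phi_{\nu j}=0$, except that for $j\ge3$,
$$\phi_{\nu j}(i)=\{A_\nu\xi^j-I(\nu=1)\,r\}_i\quad(i\in E),\qquad\phi_{1j}(o')=\log\{1+1/J(\xi^j)\}.$$

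Let $v$ equal $h_0$ on each block and 1 on $B_0$. Call any function $ve^{\gamma^\top z}$ a *tilt*. On each block, a tilt has the form considered in Lemma 1. Evaluating at $o$ and applying (4) on each block gives
$$\|\gamma\|=O^*\Big(\max_{x\notin E}|\gamma^\top z(x)|\Big).\tag{6}$$

**Known classes.** Let $w_0=1_{B_0}$. Let $w_1,\dots,w_{K-1}$ be the functions $h_0,h_1,h_2$ on the individual blocks, extended by zero. Write $\mathcal W$ for the span of all the $w_k$.

Let $u_k$ equal $w_k$ on the support of $w_k$, and $\zeta v$ elsewhere. Each $u_k$ is a tilt. In the basis $(w_k)$, the $u_k$ have matrix $I+\zeta Z$, where $Z$ is a zero–one matrix. So the $u_k$ also form a basis of $\mathcal W$. In either basis, the coordinates of $u\in\mathcal W$ are $O^*(\max_{x\notin E}|u(x)|)$. Set $f_k=u_k/|u_k|$ for $k<K$.

**Test density.** Let $y_0$ equal $\tau$ at each of the $t$ points $*$, 1 at $o'$, and zero elsewhere. Set
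$$y=y_0+(H+1)w_0+R\sum_{k=1}^{K-1}w_k,\qquad P_{\rm te}=y/|y| .$$
Let $Q^o(x)$ be the probability vector proportional to $(f_0,\dots,f_{K-1},P_{\rm te})(x)$. Its entries are moderate. Everything defined so far can be computed without solving the system.

**Candidate parameters.** An assignment $\xi\in\{0,1\}^n$ determines indices $j_1,\dots,j_t\ge3$. Define the tilt
$$g_\xi=v\exp\Big\{1_{B_0}\log J(\xi)+\sum_\nu\phi_{\nu j_\nu}\Big\}.$$
It equals $h_{j_\nu}$ on $B_\nu$, $J(\xi)$ at $o$, and $J(\xi)+1$ at $o'$. At $i\in E$ it equals $J(\xi)\exp\{(A\xi-r)_i\}$. Let $\bar g_\xi$ agree with $g_\xi$ off $E$ and equal $J(\xi)$ on $E$. Then $\bar g_\xi\in y_0+\mathcal W$.

Consider the coordinates of $y-\bar g_\xi$ in the basis $(w_k)$. The coordinate on $w_0$ is $H+1-J(\xi)$. By the choice of $R$, the others lie in $[1,2R]$. By the choice of $\zeta$, passing to the basis $(u_k)$ changes each coordinate by at most $1/2$. Therefore
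$$P_{\rm te}=\sum_{k<K}\pi_k(\xi)f_k+\frac{\bar g_\xi}{|y|},\qquad\pi_K(\xi):=\frac{|\bar g_\xi|}{|y|},\tag{7}$$
where all the $\pi_k(\xi)$ are moderate.

We have $|y|=H\mu(B_0)+O(M^C)$, with $C$ independent of $H$. By the cho1ice of $H$,
$$\pi_K(\xi)\ge0.99\ \text{ if }\xi_1=1,\qquad\pi_0(\xi)\ge0.99\ \text{ if }\xi_1=0.\tag{8}$$

Define $\theta_\xi$ by these proportions and by
$$\omega_k^\top z=\log\frac{\{1+\pi_k(\xi)\}f_k\,|y|}{g_\xi},\qquad k<K .$$
By (2) and (7),
$$Q(\cdot\,;\theta_\xi)\ \propto\ \Big(f_0,\dots,f_{K-1},\ P_{\rm te}+\frac{g_\xi-\bar g_\xi}{|y|}\Big).\tag{9}$$
Thus every candidate fits exactly off $E$. At a violated equation $|g_\xi-\bar g_\xi|\ge1-1/e$, so $Q_0(\cdot\,;\theta_\xi)$ differs there from $Q_0^o$ by at least $M^{-C}$.

**Lemma 2.** *Let $d'(\theta)=\max_{x\notin E}\max_{k\le K}|Q_k(x;\theta)-Q_k^o(x)|$. Then, for every $\theta$,*
$$\min\Big\{1,\ \min_\xi\|\theta-\theta_\xi\|\Big\}\le M^Cd'(\theta).$$

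*Proof.* We may assume that $\delta=d'(\theta)$ is small. Put
$$g=|y|(1+\pi_0)f_0e^{-\omega_0^\top z},\qquad\tilde g=y-|y|\sum_{k<K}\pi_kf_k .$$
The function $g$ is a tilt. The function $\tilde g$ lies in $y_0+\mathcal W$ and is bounded by $M^C$. By (2), off $E$,
$$g=|y|f_0\,\frac{Q_K-\sum_{k<K}\pi_kQ_k}{Q_0}=\tilde g+O^*(\delta).$$
Apply Lemma 1 on each block. We obtain an assignment $\xi$ such that $g=g_\xi+O^*(\delta)$ on the blocks. Moreover, the coefficients of the $\phi_{\nu j}$ in $g$ and in $g_\xi$ agree up to $O^*(\delta)$.

It follows that $g(o')/g(o)=1+1/J(\xi)+O^*(\delta)$. Also $g(o')-g(o)=1+O^*(\delta)$, because $\tilde g(o')-\tilde g(o)=1$. Hence $g(o)=J(\xi)+O^*(\delta)$, and $g=g_\xi+O^*(\delta)$ everywhere off $E$.

By (7),
$$\tilde g-\bar g_\xi=|y|\sum_{k<K}\{\pi_k(\xi)-\pi_k\}f_k,$$
so $\boldsymbol\pi=\boldsymbol\pi(\xi)+O^*(\delta)$. The definition of $g$ now determines $\omega_0^\top z$ off $E$ up to $O^*(\delta)$. The ratios $Q_k/Q_0$ do the same for the other $\omega_k^\top z$. Inequality (6) completes the proof. ∎

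**Lemma 3.** *Let $\kappa$ be any fixed negative power of $M$. If the system has exactly one solution $\xi^o$, then the instance belongs to $\mathcal H(K,L)$ with $L=M^C$ and $\theta^o=\theta_{\xi^o}$.*

*Proof.* Since $g_{\xi^o}=\bar g_{\xi^o}$, equation (7) is a DRM representation with $f_K=g_{\xi^o}/|g_{\xi^o}|$. The numbers of points and features, and the sizes of the features and coefficients, are at most $M^C$. All densities and proportions are moderate. This gives Assumptions 1 and 3.

The novel tilt has coefficient 1 on $\phi_{1j_1}$, and every known tilt has coefficient 0. This gives Assumption 4. The gap in the proportions is (8).

For Assumption 2, we may suppose that $\delta=d(\theta)$ is small. Every point has moderate pooled probability, so $Q(\cdot\,;\theta)=Q^o+O^*(\delta)$ everywhere. Lemma 2 gives $\|\theta-\theta_\xi\|=O^*(\delta)$ for some $\xi$. Since $Q$ is $M^C$-Lipschitz in $\theta$, we get $Q(\cdot\,;\theta_\xi)=Q^o+O^*(\delta)$ on $E$. By the remark after (9), $\xi$ violates no equation, so $\xi=\xi^o$. ∎

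### A.4 Proof of Theorem 2

We use three published results.

- A randomized polynomial-time algorithm for satisfiability, under the promise of at most one solution, implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986). The usual reduction to 3-SAT preserves the number of solutions.
- If 3-SAT under this promise has randomized algorithms with time $O(2^{\varepsilon n})$ for every $\varepsilon>0$, then so does unrestricted 3-SAT (Calabro et al., 2008).
- For every $\varepsilon>0$, a 3-CNF formula on $n$ variables is equivalent to a disjunction of at most $2^{\varepsilon n}$ 3-CNF formulas on the same variables, each with $O_\varepsilon(n)$ clauses. These can be found in time $2^{\varepsilon n}n^{O(1)}$ (Impagliazzo et al., 2001).

Replace each clause by the equation "sum of its literals $=1+\xi'+2\xi''$", with two new binary variables $\xi',\xi''$. This preserves the number of solutions and produces a system of the form in Section A.2.

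Consider the problem of finding the solution of such a system when it is unique. An algorithm for this problem can be stopped at its time bound and its answer checked. The three results therefore rule out polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under the randomized ETH, they also rule out time $O(2^{c_0n})$ for some $c_0>0$.

Suppose the novelty problem can be solved in time $\mathcal T$. Given a uniquely solvable system, add variables forced to zero so that $t$ divides $n$, and build the instance of Lemma 3. Its tables are explicit elementary expressions. Supplying the digits and samples that the algorithm requests, with negligible error in total variation, costs $(M\mathcal T)^C$.

By (8), the answer to the novelty problem is $\xi_1^o$. Put each variable first in turn, and amplify the success probability by repetition. This recovers $\xi^o$ in time $(M\mathcal T)^C$.

For (i), take $t=n$. Then $D=5$ and $L=n^{O(1)}$, so a polynomial bound on $\mathcal T$ implies $\mathrm{NP}=\mathrm{RP}$.

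For (ii), fix $t=(K-1)/3$, so that $M=2^{(1+o(1))n/t}$. If $\mathcal T=O(L^{cK})$, the total time is at most $2^{C(1/t+c+o(1))n}$. This is below $2^{c_0n}$ when $t$ is large and $c$ is small. ∎

### A.5 Proof of Proposition 1

Use the system $\xi=0$. Distinct candidates $\theta_\xi$ are at distance at least 1, and all their proportions are moderate. Choose a moderate radius, at most $0.01$, such that the closed balls around the candidates lie in the interior of the parameter space.

By (9), the contribution to $\bar\ell$ from the points outside $E$ is maximal at each center. By Lemma 2 and Pinsker's inequality, it is lower by at least $M^{-C}$ on the boundary of each ball. On these balls $|\log Q_k|\le M^C$, so the contribution from $E$ is at most $\kappa M^C$ in absolute value. These constants do not depend on $\kappa$.

For $1/\kappa$ a sufficiently large power of $M$, each ball therefore contains an interior local maximizer of $\bar\ell$. By (8), $2^{n-1}$ of these maximizers have $\pi_K\ge0.98$, while $\pi_K^o\le0.01$. Lemma 3 applies with $L=M^C$. For fixed $t$ and large $n$, we have $2^{n-1}\ge L^{cK}$. ∎

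### A.6 Proof of Theorem 3

Identify $x$ with $\phi(x)$ and drop the superscript $o$. Let $\delta=(\epsilon/L)^{C_1}$, with $C_1$ a large constant. Assumptions 1 and 3 give $\|\beta_k\|\le2L$ and $|\alpha_k|\le L^C$. They also give $|\alpha_k+\beta_k^\top x|\le\log L$ on the support.

*Step 1: estimating the ratios.* Let $\rho$ be any of the ratios $f_k/f_0$ for $k<K$, or $P_{\rm te}/f_0$. Replace each exponential in $\rho$ by its Taylor polynomial of degree $p=\lceil C\log(L/\delta)\rceil$. The result $P^*$ has coefficients of size at most $L^{Cp}$. On the support, it approximates $\rho$ and its first two derivatives to within $\delta$.

Over polynomials with this degree and coefficient bound, minimize the sample version of
$$E_0P^2-2E_0(\rho P)=E_0(P-\rho)^2-E_0\rho^2 .$$
This is the convex least-squares criterion of Kanamori et al. (2009). The term $E_0(\rho P)$ is an expectation under one of the observed distributions.

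There are at most $L^{Cp}$ monomials, each bounded by $L^{Cp}$. By Hoeffding's inequality, $L^{Cp}$ observations and operations therefore suffice to obtain $E_0(\hat P-P^*)^2\le C\delta^2$ for all the ratios, with probability at least $0.99$.

*Step 2: estimating derivatives.* A univariate polynomial of degree $p$ satisfies
$$\|P'\|_{L^2[-1,1]}\le Cp^2\|P\|_{L^2[-1,1]}$$
(Hille et al., 1937). Apply this to $\hat P-P^*$ in each coordinate of $U$, conditionally on $W$ and on the other coordinates. Every derivative of order at most two then has $L^2(f_0)$ norm at most $CL^2p^4\delta$.

Draw a fresh point $x_0$ from $f_0$. By Markov's inequality, with probability at least $0.99$, all the estimated ratios, gradients and Hessians at $x_0$ are accurate to $\eta=L^Cp^4\delta$. After enlarging $C$, so are the estimates $\hat\beta_k$ of $\beta_k=\nabla\log(f_k/f_0)$ for $k<K$.

*Step 3: isolating the novel class.* We use an elimination of Prony type. Put
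$$\Pi=\Big(I+\eta^{-1}\sum_{k<K}\hat\beta_k\hat\beta_k^\top\Big)^{-1}.$$
Then $\|\Pi\|\le1$ and $\|\Pi\hat\beta_k\|\le\sqrt\eta$.

Assumption 4 supplies a unit vector $u$, orthogonal to the known $\beta_k$, with $u^\top\beta_K\ge1/L$. The vector
$$u-\Pi u=\eta^{-1}\sum_{k<K}\Pi\hat\beta_k(\hat\beta_k^\top u)$$
has norm at most $K\sqrt\eta$. Hence $\|\Pi\beta_K\|\ge1/(2L)$.

Let $\hat P$ be the estimate of $P_{\rm te}/f_0$, and let $a=\pi_Ke^{\alpha_K+\beta_K^\top x_0}\in[L^{-2},L]$. Up to errors $O(L^C\sqrt\eta)$,
$$w:=\Pi\nabla\hat P(x_0)=a\,\Pi\beta_K,\qquad\nabla^2\hat P(x_0)\,\Pi=\beta_Kw^\top .$$
Therefore
$$\hat\beta_K=\frac{\nabla^2\hat P(x_0)\,\Pi w}{\|w\|^2},\qquad\hat a=\frac{\|w\|}{\|\Pi\hat\beta_K\|}$$
estimate $\beta_K$ and $a$ to within $L^C\sqrt\eta$.

Finally, $\pi_K=E_0\{ae^{\beta_K^\top(X-x_0)}\}$, and the integrand is bounded by $L$. Estimate this expectation by a fresh sample mean, using $\hat a$ and $\hat\beta_K$. For large $C_1$ all errors are below $\epsilon$, and $L^{Cp}$ is within the stated time bound. ∎

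### A.7 Proof of Theorem 4

(i) We have $\pi_k^of_k=(K+1)\bar f\,s_k(\cdot\,;\theta^o)$, and each $s_k$ is $CL$-Lipschitz in $\theta$. The excess error is thus at most
$$2(K+1)\,\bar E\max_k|s_k(\cdot\,;\hat\theta)-s_k(\cdot\,;\theta^o)|\le CL^2\epsilon .$$

(ii) One of the constant classifiers $0$ and $K$ has error at most $0.01$. A classifier with error at most $0.45$ assigns label $K$ to at least 54% of the test population if $\pi_K^o\ge0.99$, and to at most 46% if $\pi_K^o\le0.01$. Evaluating it on a constant number of test observations therefore solves the novelty problem. ∎
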